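# On Short Proofs of Performance Guarantees for User Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Stier Moses (2002) showed that the best user equilibrium of a capacitated traffic network costs at most $\alpha(\mathcal L)$ times the system optimum, where $\alpha(\mathcal L)$ is the anarchy value of the admissible latency functions. We give a short, self-contained proof for non-negative, non-decreasing, differentiable latencies, without their convexity assumption. It uses one tool twice: the first-order condition at a minimum. The proof condenses the simplest earlier arguments, but it falls short of being simpler than them in substance. We obtain a clearer simplification for the second guarantee of Schulz and Stier Moses, which concerns constrained system optima. For uncapacitated networks with linear latencies and free-flow normal travel times, a single algebraic identity implies their bound and gives the sharp constant, which is known from a related model.

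*Key words and phrases.* Selfish Routing, User Equilibrium, Arc Capacities, Anarchy Value, Constrained System Optimum.

## 1. Introduction

In the traffic model of Wardrop (1952), each driver takes a fastest route without regard for the delay this causes others. Roughgarden and Tardos (2002) proved that, with linear latencies and no capacities, the resulting total travel time is at most $4/3$ times the minimum. Roughgarden (2003) extended this to a class $\mathcal L$ of latency functions, with the anarchy value $\alpha(\mathcal L)$ in place of $4/3$. Once arcs have capacities, some equilibria can be arbitrarily inefficient. The main theorem of Schulz and Stier Moses (2002, Theorem 3.5) states that the *best* equilibrium still meets Roughgarden's bound.

The simplest proof of this theorem that we know is due to Correa, Schulz, and Stier-Moses (2004), who later gave the argument a geometric form (2008). They minimize the potential of Beckmann, McGuire, and Winsten (1956), derive a variational inequality, and bound its terms arc by arc with a parameter $\beta(\mathcal L)$. The identity $\alpha(\mathcal L)=(1-\beta(\mathcal L))^{-1}$ then recovers the original statement. Roughgarden (2016, Lecture 11) presents the same estimate for uncapacitated networks in terms of the Pigou bound.

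We revisit both guarantees of Schulz and Stier Moses. First, we prove their main theorem at full strength from elementary calculus. The proof needs no convexity and no auxiliary parameter, and the equation that defines the anarchy value arises as a first-order condition. These are savings in presentation only. The potential, the variational inequality, and the arc-by-arc comparison all come from the work just cited, and we have not found a proof that dispenses with any of them.

Second, we compare the user equilibrium with the *constrained system optimum* of Jahn, Möhring, Schulz, and Stier-Moses (2005). In the version considered here, the optimum may only use paths whose free-flow travel time is within a factor $1+\varepsilon$ of the shortest. For uncapacitated networks with linear latencies, Schulz and Stier Moses showed that the worst cost ratio is at least $1+1/(3+2/\varepsilon)$ and, if $\varepsilon<1$, at most $1/(1-\varepsilon)$. We show, by completing one square and giving one family of examples, that it equals
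$$\frac{(1+\sigma)^2}{1+2\sigma},\qquad\text{where }\ \sigma=\sqrt{\frac{\varepsilon}{1+\varepsilon}} .$$
This value is not new. It is the price of anarchy of games in which *all* available paths obey the length restriction, as determined by Bilò and Vinci (2020) and generalized by Benita, Bilò, Monnot, Piliouras, and Vinci (2020). The linear program of Benita et al. rests on the same two inequalities as our proof, so their upper bound also applies here. Our contribution is a direct derivation.

Section 2 fixes the notation. Section 3 proves the main theorem and compares the proof with earlier ones. Section 4 treats constrained system optima, and Section 5 concludes.

## 2. The Model

Let $G=(V,A)$ be a finite directed network, possibly with parallel arcs. For $i=1,\dots,k$, a demand $d_i>0$ travels from $s_i$ to $t_i$, and $\mathcal P_i$ is the set of simple paths joining this origin-destination (OD) pair. A *flow* $f$ gives each such path $P$ a value $f_P\ge0$ and puts the load $f_a=\sum_{P\ni a}f_P$ on arc $a$. Arc $a$ has capacity $c_a\in[0,\infty]$. The flow is *feasible* if $\sum_{P\in\mathcal P_i}f_P=d_i$ for all $i$ and $f_a\le c_a$ for all $a$. We assume that a feasible flow exists, so the feasible flows form a non-empty compact convex set.

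Each arc has a latency function $\ell_a$ from a class $\mathcal L$ of non-negative, non-decreasing, differentiable functions on $[0,\infty)$. Schulz and Stier Moses also require $x\ell(x)$ to be convex, which we do not. We write
$$\ell_P(f)=\sum_{a\in P}\ell_a(f_a),\qquad C(f)=\sum_{a\in A}f_a\ell_a(f_a),\qquad \ell^*(x)=\ell(x)+x\ell'(x).$$
A *system optimum* $f^*$ is a feasible flow of least cost $C$. Latencies are *linear* if $\ell_a(x)=q_ax+r_a$ with $q_a,r_a\ge0$.

## 3. Networks with Capacities

We use the equilibrium notion of Schulz and Stier Moses, under which a driver can only move to a path that has room on every arc.

**Definition 3.1.** A feasible flow $f$ is a *user equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $P$ and $Q$ join the same OD pair, $f_P>0$, and $f_a<c_a$ for all $a\in Q$.

A violation of this definition consists of finitely many strict inequalities, so the user equilibria form a compact set. By the next lemma this set is non-empty. Hence a *best* user equilibrium, meaning one of least cost, exists.

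### 3.1. Choosing an Equilibrium

We select the same equilibrium as Schulz and Stier Moses, and include their argument in condensed form.

**Lemma 3.2.** *There is a user equilibrium $f$ such that*
$$\sum_{a\in A}\ell_a(f_a)(g_a-f_a)\ge0\qquad\text{for every feasible flow } g. \tag{3.1}$$

*Proof.* Let $f$ minimize the continuous function $\Phi(f)=\sum_a\int_0^{f_a}\ell_a(x)\,dx$ over the feasible flows. For feasible $g$, the function $t\mapsto\Phi(f+t(g-f))$ on $[0,1]$ is smallest at $t=0$. Its derivative there is therefore non-negative, which is (3.1).

If $P$ and $Q$ are as in Definition 3.1, moving a small amount $\delta>0$ from $P$ to $Q$ yields a feasible flow $g$. For this $g$, inequality (3.1) reads $\delta(\ell_Q(f)-\ell_P(f))\ge0$. □

### 3.2. The Best Equilibrium

**Definition 3.3** (Roughgarden 2003). The *anarchy value* $\alpha(\mathcal L)$ is the supremum of
$$[\lambda\mu+1-\lambda]^{-1},\qquad\text{where }\ \mu=\ell(\lambda v)/\ell(v),$$
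over all $\ell\in\mathcal L$, all $v>0$ with $\ell(v)>0$, and all $\lambda\in[0,1]$ with $\ell^*(\lambda v)=\ell(v)$. If $\mathcal L$ contains only the zero function, we set $\alpha(\mathcal L)=1$.

When $x\ell(x)$ is convex, all admissible $\lambda$ give the same value, because each point $\lambda v$ then minimizes the convex function $p$ in the proof below. Under the assumptions of Schulz and Stier Moses, this is therefore exactly their constant.

**Theorem 3.4** (Schulz and Stier Moses 2002). *Consider a feasible capacitated instance whose latencies belong to a class $\mathcal L$ of non-negative, non-decreasing, differentiable functions with $\alpha(\mathcal L)<\infty$. The best user equilibrium $\tilde f$ and a system optimum $f^*$ satisfy $C(\tilde f)\le\alpha(\mathcal L)\,C(f^*)$.*

*Proof.* Take $f$ from Lemma 3.2. Fix an arc $a$, write $\ell=\ell_a$ and $v=f_a$, and let
$$p(x)=x\ell(x)+(v-x)\ell(v).$$
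We claim that $p(x)\ge v\ell(v)/\alpha(\mathcal L)$ for all $x\ge0$.

Since $\ell$ is non-negative and non-decreasing, we have $0\le p\le v\ell(v)$ on $[0,v]$ and $p\ge v\ell(v)$ on $[v,\infty)$. This proves the claim if $v\ell(v)=0$. Otherwise, because $p(0)=p(v)=v\ell(v)$, the minimum of $p$ over $[0,\infty)$ is attained at a point $\lambda v$ with $0<\lambda<1$. At this point $0=p'(\lambda v)=\ell^*(\lambda v)-\ell(v)$, which is the equation in Definition 3.3. Thus
$$p(x)\ge p(\lambda v)=(\lambda\mu+1-\lambda)\,v\ell(v)\ge v\ell(v)/\alpha(\mathcal L).$$

Apply the claim with $x=f^*_a$ on each arc, sum, and use (3.1):
$$C(f^*)\ \ge\ C(f^*)-\sum_{a\in A}\ell_a(f_a)(f^*_a-f_a)\ \ge\ \frac{C(f)}{\alpha(\mathcal L)}\ \ge\ \frac{C(\tilde f)}{\alpha(\mathcal L)}.\qquad\square$$

For $\ell(x)=qx+r$ with $q>0$ we have $\lambda=1/2$ and $\mu\ge1/2$, while constant functions have $\mu=1$. Hence the factor is at most $4/3$ for linear latencies.

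### 3.3. Comparison with Earlier Proofs

Schulz and Stier Moses fix $\lambda$ in advance, write the cost of $f^*$ as an integral of marginal costs, and estimate it by convexity. The proof above omits the integral and the convexity, and it produces $\lambda$ along the way.

The gain over Correa et al. (2004) is smaller. Their proof needs no convexity either, and with $\beta(\mathcal L)$ as the constant it does not even need differentiability. Minimizing $p$ is equivalent to maximizing $x(\ell(v)-\ell(x))$, which is how $\beta(\mathcal L)$ is defined. Moreover, $p(x)$ is the denominator in the Pigou bound. We have merged their estimate and its conversion to $\alpha(\mathcal L)$ into one step, but the underlying inequality is theirs.

One tempting shortcut is to replace (3.1) by the comparison $\Phi(f)\le\Phi(f^*)$, but such a comparison is too weak on its own. On two parallel arcs with latencies $x$ and $1/2$ and unit demand, the two flows that use a single arc have equal potential, yet their costs differ by a factor of $2>4/3$.

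## 4. Constrained System Optima

In this section, capacities are infinite and latencies are linear. The *normal travel time* of a path is its free-flow time $r_P=\sum_{a\in P}r_a$, and we put $\hat L_i=\min_{P\in\mathcal P_i}r_P$. For $\varepsilon\ge0$, a feasible flow is *$\varepsilon$-constrained* if every path $P\in\mathcal P_i$ that it uses satisfies $r_P\le(1+\varepsilon)\hat L_i$. Let $f^*_\varepsilon$ be such a flow of least cost.

Let $\gamma(\varepsilon)$ be the supremum of $C(f)/C(f^*_\varepsilon)$ over all instances with $C(f^*_\varepsilon)>0$ and their user equilibria $f$. The equilibrium is not subject to the length restriction. Throughout, $\sigma=\sqrt{\varepsilon/(1+\varepsilon)}$, so that $1-\sigma^2=1/(1+\varepsilon)$.

### 4.1. The Upper Bound

**Theorem 4.1.** *In an uncapacitated network with linear latencies, every user equilibrium $f$ and every $\varepsilon$-constrained flow $g$ satisfy*
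$$(1+2\sigma)\,C(f)\le(1+\sigma)^2\,C(g).$$

*Proof.* The following identity is checked by comparing the coefficients of $q_a$ and $r_a$ on both sides:
$$
\begin{aligned}
(1+\sigma)^2C(g)-(1+2\sigma)C(f)
={}&2(1+\sigma)\sum_a\ell_a(f_a)(g_a-f_a)\\
&+\sum_a q_a\big((1+\sigma)g_a-f_a\big)^2\\
&+\sum_a r_a\big(f_a-(1-\sigma^2)g_a\big).
\end{aligned}
$$
The first sum equals $\sum_P\ell_P(f)(g_P-f_P)$. It is non-negative because $f$ uses only shortest paths under the lengths $\ell_a(f_a)$, and $g$ meets the same demands. The second sum is non-negative term by term. The third is non-negative because
$$\sum_a r_af_a\ \ge\ \sum_i d_i\hat L_i\ \ge\ \frac1{1+\varepsilon}\sum_a r_ag_a.\qquad\square$$

### 4.2. Matching Instances

The following instances consist of two-arc Pigou networks placed in series.

**Theorem 4.2.** *For uncapacitated networks with linear latencies and free-flow normal travel times,*
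$$\gamma(\varepsilon)=\frac{(1+\sigma)^2}{1+2\sigma}\qquad\text{for all }\varepsilon\ge0.$$

*Proof.* Theorem 4.1 gives the upper bound. For $\varepsilon=0$, a single arc of constant positive latency gives equality.

Let $\varepsilon>0$, and choose integers $0<m<n$. Send one unit of demand through an arc of constant latency $M=m/\varepsilon$, followed by $n$ stages in series. Each stage consists of two parallel arcs with latencies $x$ and $1$. The flow that uses all the arcs of latency $x$ is a user equilibrium of cost $M+n$. The least normal travel time is $M$.

For $j=1,\dots,n$, send $1/n$ units along the path that takes the constant arc exactly in stages $j,\dots,j+m-1$, counted modulo $n$. Each such path has normal travel time $M+m=(1+\varepsilon)M$, so this flow is $\varepsilon$-constrained. In every stage, the constant arc carries $u=m/n$ and the other arc carries $1-u$. Therefore
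$$\gamma(\varepsilon)\ \ge\ \frac{M+n}{M+n\big(u+(1-u)^2\big)}\ =\ \frac{u/\varepsilon+1}{u/\varepsilon+u+(1-u)^2}. \tag{4.1}$$
Let the rational number $u$ tend to $\sigma/(1+\sigma)$. Since $1/\varepsilon=(1-\sigma^2)/\sigma^2$, the numerator of the last fraction tends to $1/\sigma$, and its denominator tends to $(1+2\sigma)/(\sigma(1+\sigma)^2)$. □

The bounds of Schulz and Stier Moses follow at once. Write $\gamma(\varepsilon)=1+\sigma^2/(1+2\sigma)$. For $\varepsilon<1$ this is at most $1+\varepsilon\le1/(1-\varepsilon)$, which is their Theorem 4.8. It increases strictly with $\sigma$ and would equal $4/3$ at $\sigma=1$, so it stays below $4/3$ for every finite $\varepsilon$. This implies their Theorem 4.6. Taking $u=1/2$ in (4.1) gives the lower bound $1+1/(3+2/\varepsilon)$ of their Lemma 4.9.

## 5. Conclusion

For non-negative, non-decreasing, differentiable latencies, the guarantee for the best capacitated equilibrium follows from two first-order conditions. One is taken over the feasible flows and supplies the equilibrium. The other is taken on a single arc and supplies the anarchy value. This is a compact form of the argument of Correa et al., and we have not found a substantially simpler route.

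For constrained system optima in uncapacitated networks with linear latencies and free-flow normal travel times, the same variational inequality, taken with weight $2(1+\sigma)$, reduces the upper bound to one identity. That identity is tight in the worst case for every $\varepsilon$.
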